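# A short proof of the sequential optimality conditions for robust multiobjective convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** J. H. Lee and G. M. Lee characterized the robust efficient solutions of an uncertain multiobjective problem by sequential multiplier rules that need no constraint qualification. Their data are real-valued, convex in the decision variable and concave in the uncertain parameters, which range over compact convex sets. We give a short proof of their main theorem under the same assumptions. The proof minimizes one quadratic function over a convex set of affine functions and then passes to a subsequence. It uses no calculus rule for conjugates or subdifferentials, no theorem of the alternative and no minimax theorem. With classical scalarization and the subdifferential sum rule added, it also gives the rules for weakly and properly robust efficient solutions and the rules with exact subgradients.

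*2020 Mathematics Subject Classification.* 90C25, 90C29, 90C46.

*Key words and phrases.* Robust multiobjective optimization, robust efficient solution, sequential optimality conditions, affine minorants.

## 1. Introduction and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\mathbb R_+$ for $[0,\infty)$, and $\operatorname{cl}$ for closure. For a convex function $h:\mathbb R^n\to\mathbb R$ and $\epsilon\ge0$, put
$$\partial_\epsilon h(x)=\{a\in\mathbb R^n\mid \langle a,y-x\rangle\le h(y)-h(x)+\epsilon\ \ \forall y\},\qquad \partial h(x)=\partial_0h(x),$$
$$h^*(a)=\sup_x\{\langle a,x\rangle-h(x)\},\qquad \operatorname{epi}h^*=\{(a,r)\mid h^*(a)\le r\}.$$

We identify a pair $p=(a,r)\in\mathbb R^n\times\mathbb R$ with the affine function
$$p(x)=\langle a,x\rangle-r.$$
Convergence of pairs is then pointwise convergence of functions. All inequalities between functions are meant pointwise. The definitions above now read
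$$p\in\operatorname{epi}h^*\iff p\le h,\qquad\qquad a\in\partial_\epsilon h(0)\iff (a,\epsilon-h(0))\le h.\tag{1.1}$$

The only facts from convex analysis needed for the main theorem are that a real-valued convex function on a Euclidean space is continuous and has a subgradient at every point [15, Corollary 10.1.1 and Theorem 23.4].

The uncertain problem is to minimize $(f_1(x,u_1),\dots,f_l(x,u_l))$ subject to $g_j(x,v_j)\le0$, where the parameters $u_i$ and $v_j$ are known only to lie in sets $\mathcal U_i$ and $\mathcal V_j$. The indices $i$ and $j$ always range over $1,\dots,l$ and $1,\dots,m$. Throughout we make the assumption of [14, Theorem 2.2].

**(A)** The sets $\mathcal U_i\subset\mathbb R^{d_1}$ and $\mathcal V_j\subset\mathbb R^{d_2}$ are nonempty, convex and compact. The functions $f_i:\mathbb R^n\times\mathbb R^{d_1}\to\mathbb R$ and $g_j:\mathbb R^n\times\mathbb R^{d_2}\to\mathbb R$ are convex in $x$ for each $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$, and concave in the second variable for each $x$.

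Under (A), the maxima
$$\varphi_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i),\qquad \psi_j(x)=\max_{v_j\in\mathcal V_j}g_j(x,v_j)$$
are attained and define real-valued convex functions. The robust counterpart (see [2]) is
$$\text{(RUMP)}\qquad \min\ (\varphi_1(x),\dots,\varphi_l(x))\quad\text{s.t.}\quad x\in F:=\{x\in\mathbb R^n\mid\psi_j(x)\le0\ \ \forall j\}.$$
A point $\bar x\in F$ is called

- a *robust efficient solution* if no $x\in F$ satisfies $\varphi_i(x)\le\varphi_i(\bar x)$ for all $i$ with at least one inequality strict;
- a *weakly robust efficient solution* if no $x\in F$ satisfies $\varphi_i(x)<\varphi_i(\bar x)$ for all $i$;
- a *properly robust efficient solution* if it is robust efficient and there is $M>0$ such that, whenever $x\in F$ and $\varphi_i(x)<\varphi_i(\bar x)$, some index $i'$ satisfies $\varphi_i(\bar x)-\varphi_i(x)\le M(\varphi_{i'}(x)-\varphi_{i'}(\bar x))$.

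The following classical result is used only for the last two notions.

**Proposition 1.1** ([7], [6, Chapter 3]). *Assume (A). A point $\bar x\in F$ is weakly (resp. properly) robust efficient if and only if it minimizes $\sum_i\mu_i\varphi_i$ over $F$ for some $\mu_i\ge0$, not all zero (resp. all positive).*

Sequential multiplier rules for convex programs were developed in [10, 11, 16], and by a perturbation approach in [3]. A recent treatment of the underlying Farkas lemma, through the conjugates of sums and suprema, is [5]. Related approximate Karush–Kuhn–Tucker conditions for smooth and for locally Lipschitz problems appear in [1, 17]. Applied to $\varphi_i$ and $\psi_j$, such rules involve the maximum functions, and a further argument is needed to return to one parameter value per function.

Lee and Lee [14, Theorem 2.2] obtained a rule for (RUMP) with one multiplier and one parameter value for each constraint. Their proof combines

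- the formulas for the epigraphs of the conjugates of a sum and of a supremum;
- the description of $\operatorname{epi}h^*$ by $\epsilon$-subdifferentials from [10];
- a robust theorem of the alternative derived from [13];
- the formula of [12] for the subdifferential of a maximum over a concave parameter.

This paper proves their theorem without these results. The idea is to put affine minorants of the objectives and the constraints into a single convex set, giving the objectives weights in $[1,\infty)$ and the constraints weights in $[0,\infty)$. If zero is not in the closure of this set, a quadratic minimization produces a feasible point that dominates $\bar x$. If it is, a sequence tending to zero already contains all the required multipliers and subgradients.

The ingredients are classical, and our contribution is their arrangement. Lemma 2.1 is a form of the separation principle behind Farkas' lemma for infinite linear systems [8]. The quadratic function in its proof comes from the direction-finding problem of proximal bundle methods [9, Chapter XV]. The use of concavity in Lemma 2.2(a) is that of Jeyakumar and Li [13, Proposition 2.3]. Lemma 2.2(b) is the compactness argument familiar from the study of maximum functions. Lemma 3.1 is the standard proximal proof of a Euclidean form of the Brøndsted–Rockafellar theorem [4].

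## 2. Sequential optimality conditions I

We begin with two elementary lemmas.

**Lemma 2.1.** *Let $S\subset\mathbb R^n\times\mathbb R_+$ be nonempty and convex. If $0\notin\operatorname{cl}S$, then there is $x\in\mathbb R^n$ such that $s(x)<0$ for all $s\in S$.*

*Proof.* The continuous function $(a,r)\mapsto\frac12\|a\|^2+r$ has bounded sublevel sets in $\mathbb R^n\times\mathbb R_+$. So it attains its minimum over $\operatorname{cl}S$ at some $(a,r)\ne0$. Its derivative there towards any $s=(b,t)\in S$ is nonnegative:
$$\langle a,b-a\rangle+t-r\ge0.$$
This says that $s(-a)\le-\|a\|^2-r<0$. Take $x=-a$. $\square$

In the next lemma, $(h,W)$ stands for any one of the pairs $(f_i,\mathcal U_i)$ or $(g_j,\mathcal V_j)$ in (A).

**Lemma 2.2.** *Let $H=\max_{w\in W}h(\cdot,w)$, suppose that $H(0)\le0$, and let $A$ be the set of affine functions $p$ such that $p\le h(\cdot,w)$ for some $w\in W$.*

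(a) *$A$ is a convex subset of $\mathbb R^n\times\mathbb R_+$, and $\max_{p\in A}p(x)=H(x)$ for every $x$.*

(b) *If $p_k\in A$ and $p_k(0)\to0$, then a subsequence converges to some $(\nu,0)$, and there is $\bar w\in W$ with $h(0,\bar w)=0$ and $\nu\in\partial h(\cdot,\bar w)(0)$.*

*Proof.* (a) If $p\le h(\cdot,w)$, $p'\le h(\cdot,w')$ and $\theta\in[0,1]$, then concavity gives
$$\theta p+(1-\theta)p'\le h(\cdot,\theta w+(1-\theta)w').$$
So $A$ is convex. Each $p=(a,r)\in A$ satisfies $p\le H$, whence $r=-p(0)\ge0$. Given $x$, choose $w$ with $h(x,w)=H(x)$. A subgradient of $h(\cdot,w)$ at $x$ gives $p\in A$ with $p(x)=H(x)$.

(b) Let $p_k=(a_k,r_k)\le h(\cdot,w_k)$, so that $r_k\to0$. Since $p_k\le H$, we have $\|a_k\|\le r_k+\max_{\|x\|\le1}H(x)$. Along a subsequence, therefore, $a_k\to\nu$ and $w_k\to\bar w\in W$. Each $h(x,\cdot)$ is continuous, so $\langle\nu,x\rangle\le h(x,\bar w)$ for all $x$. At $x=0$ this gives $0\le h(0,\bar w)\le H(0)\le0$, and both claims follow. $\square$

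We now prove the main theorem of [14].

**Theorem 2.1** ([14, Theorem 2.2]). *Assume (A) and let $\bar x\in F$. The following are equivalent.*

(i) *$\bar x$ is a robust efficient solution of* (RUMP).

(ii) *We have*
$$\begin{aligned}\Big(0,-\sum_i\varphi_i(\bar x)\Big)\in{}&\operatorname{epi}\Big(\sum_i\varphi_i\Big)^*+\operatorname{cl}\Bigg[\bigcup_{u_i\in\mathcal U_i,\ \mu_i\ge0}\Big(\operatorname{epi}\Big(\sum_i\mu_if_i(\cdot,u_i)\Big)^*+\Big(0,\sum_i\mu_i\varphi_i(\bar x)\Big)\Big)\\&\qquad\qquad\qquad\qquad+\bigcup_{v_j\in\mathcal V_j,\ \lambda_j\ge0}\operatorname{epi}\Big(\sum_j\lambda_jg_j(\cdot,v_j)\Big)^*\Bigg].\end{aligned}$$

(iii) *There are $\bar u_i\in\mathcal U_i$ and $\nu_i\in\mathbb R^n$ with*
$$f_i(\bar x,\bar u_i)=\varphi_i(\bar x),\qquad\nu_i\in\partial f_i(\cdot,\bar u_i)(\bar x)\qquad\text{for all }i,\tag{2.1}$$
*and there are sequences $u_i^k\in\mathcal U_i$, $v_j^k\in\mathcal V_j$, $\mu_i^k,\lambda_j^k,\delta_k,\gamma_k\ge0$ and*
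$$\xi_k\in\partial_{\delta_k}\Big(\sum_i\mu_i^kf_i(\cdot,u_i^k)\Big)(\bar x),\qquad\zeta_k\in\partial_{\gamma_k}\Big(\sum_j\lambda_j^kg_j(\cdot,v_j^k)\Big)(\bar x)$$
*such that, as $k\to\infty$,*
$$\sum_i\nu_i+\xi_k+\zeta_k\to0,\qquad\delta_k\to0,\qquad\gamma_k\to0,\tag{2.2}$$
$$\mu_i^k\big[f_i(\bar x,u_i^k)-f_i(\bar x,\bar u_i)\big]\to0\ \text{ for all }i,\qquad\sum_j\lambda_j^kg_j(\bar x,v_j^k)\to0.\tag{2.3}$$

*Proof.* For sequences of multipliers and parameters as in (iii), write
$$\Phi_k=\sum_i\mu_i^k\big(f_i(\cdot,u_i^k)-\varphi_i(\bar x)\big),\qquad\Psi_k=\sum_j\lambda_j^kg_j(\cdot,v_j^k).\tag{2.4}$$
The pair $(0,c)$ is the constant function $-c$. So by (1.1), statement (ii) says that for some such sequences there are affine functions $p,P_k,Q_k$ with
$$p\le\sum_i\big(\varphi_i-\varphi_i(\bar x)\big),\qquad P_k\le\Phi_k,\qquad Q_k\le\Psi_k,\qquad p+P_k+Q_k\to0.\tag{2.5}$$
Thus all three statements are unchanged by translating $x$ and by adding constants to the $f_i$. We may assume that $\bar x=0$ and $\varphi_i(0)=0$ for all $i$.

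(i) ⇒ (iii). Let $A_i$ and $B_j$ be the sets of Lemma 2.2 for $f_i$ and $g_j$, and put
$$S=\sum_i[1,\infty)A_i+\sum_j[0,\infty)B_j\subset\mathbb R^n\times\mathbb R_+,$$
where $IA=\{tp\mid t\in I,\ p\in A\}$. This set is convex, because $\alpha A+\beta A=(\alpha+\beta)A$ for convex $A$ and $\alpha,\beta\ge0$.

Suppose that $0\notin\operatorname{cl}S$. Lemmas 2.1 and 2.2(a) give a point $x$ with
$$\sum_i(1+\mu_i)\varphi_i(x)+\sum_j\lambda_j\psi_j(x)<0\qquad\text{for all }\mu_i,\lambda_j\ge0.$$
Letting one multiplier at a time tend to infinity shows that all $\varphi_i(x)\le0$ and all $\psi_j(x)\le0$. Setting all multipliers to zero shows that $\sum_i\varphi_i(x)<0$. This contradicts (i).

Hence there are $\mu_i^k,\lambda_j^k\ge0$, parameters $u_i^k\in\mathcal U_i$, $v_j^k\in\mathcal V_j$, and affine functions $p_i^k\le f_i(\cdot,u_i^k)$, $q_j^k\le g_j(\cdot,v_j^k)$ such that
$$\sum_ip_i^k+\sum_i\mu_i^kp_i^k+\sum_j\lambda_j^kq_j^k\to0.\tag{2.6}$$
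At $x=0$ every term in (2.6) is nonpositive, so every term tends to zero there. By Lemma 2.2(b), after passing to a subsequence, $p_i^k\to(\nu_i,0)$ for all $i$, with $\nu_i$ and some $\bar u_i$ satisfying (2.1). Define
$$(\xi_k,\delta_k)=\sum_i\mu_i^kp_i^k\le\Phi_k,\qquad(\zeta_k,\gamma_k)=\sum_j\lambda_j^kq_j^k\le\Psi_k.$$
Then $\delta_k,\gamma_k\ge0$, and (2.6) gives (2.2). Since $\Phi_k(0)\le0$ and $\Psi_k(0)\le0$, (1.1) gives $\xi_k\in\partial_{\delta_k}\Phi_k(0)$ and $\zeta_k\in\partial_{\gamma_k}\Psi_k(0)$. Finally, (2.3) follows from
$$\mu_i^kp_i^k(0)\le\mu_i^kf_i(0,u_i^k)\le0,\qquad-\gamma_k\le\Psi_k(0)\le0.$$

(iii) ⇒ (ii). By (1.1) and (2.1)–(2.3), condition (2.5) holds with
$$p=\Big(\sum_i\nu_i,\,0\Big),\qquad P_k=\big(\xi_k,\ \delta_k-\Phi_k(0)\big),\qquad Q_k=\big(\zeta_k,\ \gamma_k-\Psi_k(0)\big).\tag{2.7}$$

(ii) ⇒ (i). Let $x\in F$ satisfy $\varphi_i(x)\le0$ for all $i$. Then $\Phi_k(x)+\Psi_k(x)\le0$, so (2.5) gives
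$$\sum_i\varphi_i(x)\ge p(x)=-\lim_{k\to\infty}(P_k+Q_k)(x)\ge0.$$
Hence every $\varphi_i(x)=0$, which proves (i). $\square$

**Remark 2.1.** Two choices shorten the argument of [14]. First, $S$ is defined as a sum, so its elements are already split among the functions and no sum formula is needed. Second, the objectives enter through all their affine minorants, with weights at least $1$. This forces $p_i^k(0)\to0$, so the exact subgradients $\nu_i$ and the maximizers $\bar u_i$ appear as limits and no formula for $\partial\varphi_i$ is needed.

Changing the weights gives the other two solution concepts.

**Theorem 2.2** ([14, Theorems 2.3 and 2.4]). *Assume (A) and let $\bar x\in F$. The following are equivalent.*

(i) *$\bar x$ is a weakly (resp. properly) robust efficient solution of* (RUMP).

(ii) *For some $\mu_i\ge0$, not all zero (resp. all positive),*
$$\Big(0,-\sum_i\mu_i\varphi_i(\bar x)\Big)\in\operatorname{epi}\Big(\sum_i\mu_i\varphi_i\Big)^*+\operatorname{cl}\bigcup_{v_j\in\mathcal V_j,\ \lambda_j\ge0}\operatorname{epi}\Big(\sum_j\lambda_jg_j(\cdot,v_j)\Big)^*.$$

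(iii) *There are $\mu_i\ge0$, not all zero (resp. all positive), $\bar u_i\in\mathcal U_i$ and $\nu_i$ satisfying (2.1), and sequences $v_j^k\in\mathcal V_j$, $\lambda_j^k,\gamma_k\ge0$ and $\zeta_k\in\partial_{\gamma_k}\Psi_k(\bar x)$, with $\Psi_k$ as in (2.4), such that*
$$\sum_i\mu_i\nu_i+\zeta_k\to0,\qquad\gamma_k\to0,\qquad\Psi_k(\bar x)\to0.$$

*Proof.* Normalize as before. By Proposition 1.1, (i) means that $\sum_i\mu_i\varphi_i\ge0$ on $F$ for some weights of the stated kind.

Given such weights, put $S=\sum_i\mu_iA_i+\sum_j[0,\infty)B_j$. If $0\notin\operatorname{cl}S$, Lemmas 2.1 and 2.2(a) give, as above, a point $x\in F$ with $\sum_i\mu_i\varphi_i(x)<0$, which is impossible. So
$$\sum_i\mu_ip_i^k+\sum_j\lambda_j^kq_j^k\to0$$
for suitable $p_i^k\in A_i$, $q_j^k\le g_j(\cdot,v_j^k)$ and $\lambda_j^k\ge0$. When $\mu_i=0$, take for $p_i^k$ a fixed element of $A_i$ that vanishes at $0$. Then $p_i^k(0)\to0$ for all $i$. Lemma 2.2(b) and the choice $(\zeta_k,\gamma_k)=\sum_j\lambda_j^kq_j^k$ give (iii) exactly as before.

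Statement (ii) says that $p+Q_k\to0$ for some affine $p\le\sum_i\mu_i\varphi_i$ and $Q_k\le\Psi_k$. It follows from (iii) with $p=(\sum_i\mu_i\nu_i,0)$ and $Q_k$ as in (2.7). It implies (i), since $\sum_i\mu_i\varphi_i(x)\ge-\lim_kQ_k(x)\ge0$ for $x\in F$. $\square$

**Example 2.1.** Take the data of [14, Example 2.1]: $\mathcal U_1=[-2,-1]$, $\mathcal U_2=\mathcal V_1=[0,1]$ and
$$f_1(x,u_1)=u_1x,\qquad f_2(x,u_2)=u_2x^2,\qquad g_1(x,v_1)=v_1(\min\{x,0\})^2.$$
Here $F=[0,\infty)$. Let $\bar x=0$. We have $p_1=(-1,0)\in A_1$ and $p_2^k=(\frac1k,\frac1{4k^2})\in A_2$, and
$$p_1+kp_2^k=\Big(0,\frac1{4k}\Big)\to0.$$
This gives Theorem 2.1(iii) with $\nu_1=-1$, $\nu_2=0$, $\mu_1^k=\lambda_1^k=0$, $\mu_2^k=k-1$, $\xi_k=1-\frac1k$, $\delta_k=\frac{k-1}{4k^2}$ and $\zeta_k=\gamma_k=0$.

The closure of the set $S$ in the proof of Theorem 2.1 is needed here. If $0\in S$, then $-(1+\mu_1)x+(1+\mu_2)x^2\ge0$ on $F$ for some $\mu_1,\mu_2\ge0$, which fails for small $x>0$.

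## 3. Sequential optimality conditions II

One more minimization replaces $\epsilon$-subgradients at $\bar x$ by subgradients at nearby points. In this section we also use the sum rule $\partial(h_1+h_2)=\partial h_1+\partial h_2$ for real-valued convex functions on $\mathbb R^n$ [15, Theorem 23.8].

**Lemma 3.1.** *Let $L_k:\mathbb R^n\to\mathbb R$ be convex with $L_k(0)\le0$, and let $a\in\mathbb R^n$. The following are equivalent.*

(a) *There are affine functions $R_k\le L_k$ with $R_k\to(a,0)$.*

(b) *There are $x_k\to0$ and $\eta_k\in\partial L_k(x_k)$ with $\eta_k\to a$ and $L_k(x_k)\to0$.*

*Proof.* Given (b), take $R_k=L_k(x_k)+\langle\eta_k,\cdot-x_k\rangle$.

Given (a), write $R_k=(a_k,r_k)$, and let $x_k$ minimize the continuous coercive function $L_k-R_k+\frac12\|\cdot\|^2$. Comparison with its value at $0$ gives
$$0\le(L_k-R_k)(x_k)+\tfrac12\|x_k\|^2\le r_k\to0.$$
Both summands are nonnegative. So $x_k\to0$ and $(L_k-R_k)(x_k)\to0$, and hence $L_k(x_k)\to0$. By the sum rule, $\eta_k=a_k-x_k$ lies in $\partial L_k(x_k)$, and it tends to $a$. $\square$

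**Theorem 3.1** ([14, Theorem 3.1]). *Assume (A) and let $\bar x\in F$. Then $\bar x$ is a robust efficient solution of* (RUMP) *if and only if there are $\bar u_i\in\mathcal U_i$ and $\nu_i$ satisfying (2.1), and sequences $u_i^k\in\mathcal U_i$, $v_j^k\in\mathcal V_j$, $\mu_i^k,\lambda_j^k\ge0$, $x_k\to\bar x$, $\tilde\xi_k\in\partial\Phi_k(x_k)$ and $\tilde\zeta_k\in\partial\Psi_k(x_k)$, with $\Phi_k,\Psi_k$ as in (2.4), such that*
$$\sum_i\nu_i+\tilde\xi_k+\tilde\zeta_k\to0,\qquad\Phi_k(x_k)+\Psi_k(x_k)\to0.$$

*Proof.* Normalize as before, and put $L_k=\Phi_k+\Psi_k$ and $a=-\sum_i\nu_i$. By the sum rule, the conditions on $x_k,\tilde\xi_k,\tilde\zeta_k$ amount to Lemma 3.1(b), and so to Lemma 3.1(a).

If $\bar x$ is robust efficient, Theorem 2.1 and (2.7) give (a) with $R_k=P_k+Q_k$. Conversely, assume (2.1) and (a). If $x\in F$ and all $\varphi_i(x)\le0$, then $L_k(x)\le0$, and so
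$$\sum_i\varphi_i(x)\ge-\langle a,x\rangle=-\lim_{k\to\infty}R_k(x)\ge0.$$
Thus $\bar x$ is robust efficient. $\square$

The last result corresponds to [14, Theorems 3.2 and 3.3]. The printed statements there take the (approximate) subdifferential at $\bar x$. We take it at $x_k$, as the proof in [14] does.

**Theorem 3.2.** *Assume (A) and let $\bar x\in F$. Then $\bar x$ is a weakly (resp. properly) robust efficient solution of* (RUMP) *if and only if there are $\mu_i\ge0$, not all zero (resp. all positive), $\bar u_i\in\mathcal U_i$ and $\nu_i$ satisfying (2.1), and sequences $v_j^k\in\mathcal V_j$, $\lambda_j^k\ge0$, $x_k\to\bar x$ and $\tilde\zeta_k\in\partial\Psi_k(x_k)$ such that*
$$\sum_i\mu_i\nu_i+\tilde\zeta_k\to0,\qquad\Psi_k(x_k)\to0.$$

*Proof.* Normalize as before, and apply Lemma 3.1 with $L_k=\Psi_k$ and $a=-\sum_i\mu_i\nu_i$. Theorem 2.2(iii) gives Lemma 3.1(a) with $R_k=Q_k$ from (2.7). Conversely, (2.1) and Lemma 3.1(a) give Theorem 2.2(ii), with $p=(-a,0)$ and $Q_k=R_k$. $\square$

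## References

[1] R. Andreani, J. M. Martínez and B. F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM J. Optim. **20** (2010), 3533–3554.

[2] A. Beck and A. Ben-Tal, *Duality in robust optimization: primal worst equals dual best*, Oper. Res. Lett. **37** (2009), 1–6.

[3] R. I. Boţ, E. R. Csetnek and G. Wanka, *Sequential optimality conditions in convex programming via perturbation approach*, J. Convex Anal. **15** (2008), 149–164.

[4] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.

[5] N. Dinh, M. A. Goberna and M. Volle, *Around a Farkas type lemma*, arXiv:2305.18749 (2023).

[6] M. Ehrgott, *Multicriteria Optimization*, second edition, Springer, Berlin, 2005.

[7] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl. **22** (1968), 618–630.

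[8] M. A. Goberna and M. A. López, *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[9] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms II*, Springer, Berlin, 1993.

[10] V. Jeyakumar, *Asymptotic dual conditions characterizing optimality for infinite convex programs*, J. Optim. Theory Appl. **93** (1997), 153–165.

[11] V. Jeyakumar, G. M. Lee and N. Dinh, *New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs*, SIAM J. Optim. **14** (2003), 534–547.

[12] V. Jeyakumar, G. M. Lee and G. Li, *Characterizing robust solution sets of convex programs under data uncertainty*, J. Optim. Theory Appl. **164** (2015), 407–435.

[13] V. Jeyakumar and G. Li, *Strong duality in robust convex programming: complete characterizations*, SIAM J. Optim. **20** (2010), 3384–3407.

[14] J. H. Lee and G. M. Lee, *On sequential optimality conditions for robust multiobjective convex optimization problems*, Linear Nonlinear Anal. **1** (2015), 221–246.

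[15] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, Princeton, 1970.

[16] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim. **35** (1997), 1434–1444.

[17] N. V. Tuyen, J.-C. Yao and C.-F. Wen, *A note on approximate Karush–Kuhn–Tucker conditions in locally Lipschitz multiobjective optimization*, arXiv:1711.08551 (2017).
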